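\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,tabularx}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\LR}{L_{\mathrm{Rie}}}

\title{A One-Reflection Proof of the Complexity Bound for\\
Grover-Compatible Riemannian Gradient Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $O(\sqrt N\log(1/\varepsilon))$
iteration bound for Grover-compatible Riemannian gradient ascent. This bound is
the main theorem of the case study of Li, Lai, An, Hu and Wen, and it originates
in a companion paper by the last four authors. The existing proof passes through
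first- and second-order estimates for a five-factor retraction and a Lipschitz
constant for the pullback of the objective. We use neither. The two outer
factors only adjust phases, and the three inner factors form one reflection of
the Grover plane. The real part of a single amplitude then gives the ascent
inequality from which the theorem follows. The argument keeps the original
constant and permits longer steps. It also proves the global form of the
theorem, and the second amplitude gives a lower bound of matching order.
\end{abstract}

\section{Introduction}\label{sec:intro}

Grover's algorithm finds one of $M$ marked items among $N$ with
$O(\sqrt{N/M})$ oracle calls \cite{grover,bbht}. Its analysis takes place in a
two-dimensional invariant subspace, the Grover plane. The same reduction
underlies amplitude amplification \cite{bhmt}, search with general phases
\cite{hoyer,long}, and fixed-point search \cite{ylc}.

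A recent line of work treats search as optimization on the unitary group.
Suzuki et al.\ \cite{suzuki} interpret Grover's iteration as an approximation of
imaginary-time evolution, which is a Riemannian gradient flow. Lai, An, Hu and
Wen \cite{lai} construct a gradient method whose retraction is a product of five
oracle and diffusion gates. They use the step size $1/\LR$, where
\begin{equation}\label{eq:LRie}
  \LR=2+\frac{N}{\sqrt{2M(N-M)}}=O(\sqrt N),
\end{equation}
and prove that $\lceil 6\LR\log(1/\varepsilon)\rceil$ iterations bring the
failure probability down to any $\varepsilon\le M/N$ \cite[Theorem~4.6]{lai}.
Li, Lai, An, Hu and Wen \cite{li} take this method as the main case study for a
human--AI research workflow. That case study ends with the same iteration count,
stated for iterates that satisfy a Polyak--\L ojasiewicz (PL) inequality
\cite[Theorem~5.5]{li}. We prove both forms of the theorem.

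The difficulty lies in showing that a step of order $N^{-1/2}$ increases the
objective sufficiently. The existing proof, outlined in
\cite[Section~5.3]{li}, follows the framework of Boumal, Absil and Cartis
\cite{bac}. It verifies that the gate product is a retraction
\cite[Theorem~5.2]{li} and proves first- and second-order Frobenius-norm bounds
for it \cite[Theorem~5.4]{li}. It converts these bounds into a smoothness
inequality for the pullback \cite[Proposition~4.3]{lai}, and finally evaluates
that inequality along the gradient. The later analysis of a modified Newton
method also uses this smoothness constant \cite[Lemma~4]{newton}.

Our argument is closest to a different result of \cite{lai}, the classical
simulability theorem (Theorem~3.13 there). That theorem writes an update as a
product of $2\times2$ matrices so that the gate angles can be computed in
advance. We observe that the five-factor product is simple enough to estimate
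directly. This has three consequences.

\begin{enumerate}
\item \textbf{Ascent from one amplitude.} One row of a $2\times2$ reflection
replaces the retraction property, both norm bounds, and the pullback inequality.
The estimate rests on $|e^{-is}-1|\le s$ and $\sin s\ge s-s^3/6$ for $s\ge0$.

\item \textbf{The complexity theorem at full strength.} We obtain the PL form
with its constant $6$ and the global form with $3$ in place of $6$. Both hold
for a range of step sizes that contains $1/\LR$, with no smoothness assumption.

\item \textbf{A matching lower bound.} The other row of the reflection
determines the iteration count at step size $1/\LR$ up to an absolute constant
factor.
\end{enumerate}

Table~\ref{tab:provenance} separates what is borrowed from what is added. No
cited result is used as a step in the proofs. Section~\ref{sec:pre} defines the
iteration, and Section~\ref{sec:proof} proves the theorem.
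Section~\ref{sec:sharp} discusses its hypotheses and gives the lower bound.
Section~\ref{sec:conclusion} concludes.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.15}
\caption{Origin of the statements and arguments.}\label{tab:provenance}
\smallskip
\begin{tabularx}{\linewidth}{>{\raggedright\arraybackslash}p{0.17\linewidth}X}
\hline
Item & Origin\\
\hline
Section~\ref{sec:pre} & The algorithm and its description on the Grover plane
are from \cite{lai}. We rederive the identities that we need.\\
Lemma~\ref{lem:ascent} & For $t=1/\LR$, the inequality also follows from
\cite[Proposition~4.3]{lai}. The direct proof, valid for longer steps, is the
contribution of this paper.\\
Theorem~\ref{thm:main} & The statements are those of \cite{li,lai}, slightly
strengthened. They are deduced from the lemma by standard devices, namely
Polyak's argument \cite{polyak} and the substitution that linearizes the
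logistic equation.\\
Proposition~\ref{prop:lower} & A by-product of the proof of
Lemma~\ref{lem:ascent}, not needed for the theorem.\\
\hline
\end{tabularx}
\end{table}

\section{Preliminaries for Grover-compatible gradient ascent}\label{sec:pre}

Let $H=H^\dagger=H^2$ be a projector on $\mathbb C^N$, let $|\psi_0\rangle$ be a
unit vector, and put $\psi_0:=|\psi_0\rangle\langle\psi_0|$. We assume that
$p:=\langle\psi_0|H|\psi_0\rangle$ lies in $(0,1)$ and write
\[
  \gamma:=\sqrt{p(1-p)}\le\tfrac12 .
\]
In the search problem, $H$ projects onto the $M$ marked basis states and
$|\psi_0\rangle$ is the uniform superposition. Then $p=M/N$, and
\eqref{eq:LRie} reads $\LR=2+1/(\sqrt2\,\gamma)$. Matrix norms are Frobenius
norms, and $\log$ is the natural logarithm.

\medskip\noindent\textbf{The objective.}
We maximize $f(U)=\Tr(HU\psi_0U^\dagger)$ over $\mathrm U(N)$ with the Frobenius
metric. For an iterate $U_k$, define
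\[
  |\phi_k\rangle:=U_k|\psi_0\rangle,\qquad
  \phi_k:=|\phi_k\rangle\langle\phi_k|,\qquad
  q_k:=f(U_k),\qquad G_k:=[H,\phi_k].
\]
For skew-Hermitian $\Omega$, the derivative of $f$ in the direction
$\Omega U_k$ is $\Tr(H[\Omega,\phi_k])=\Tr(G_k^\dagger\Omega)$. Hence
$\grad f(U_k)=G_kU_k$.

\medskip\noindent\textbf{The iteration.}
Fix a step size $t>0$, and let $X_0:=[H,\psi_0]$ and $Y_0:=i[H,X_0]$. If
$G_k=0$, the method sets $U_{k+1}=U_k$. Otherwise it writes $G_k=xX_0+yY_0$ with
$x,y\in\mathbb R$, takes the polar form $x+iy=Re^{iA}$, and sets
\begin{equation}\label{eq:iteration}
  U_{k+1}=e^{i(A+\pi/2)H}\,
  \bigl(e^{-is\psi_0}\,e^{-i\pi H}\,e^{is\psi_0}\bigr)\,
  e^{-i(A-\pi/2)H}\,U_k,\qquad s:=\frac{tR}{2}.
\end{equation}
This is the five-factor update of \cite{li,lai}, with their parameters
$a_{1,2}=A\pm\pi/2$ and $b_{1,2}=\mp R/2$ written out.

\medskip\noindent\textbf{The Grover plane.}
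Let $\mathcal S$ be the complex span of the orthonormal vectors
\[
  e_1:=H|\psi_0\rangle/\sqrt p,\qquad e_2:=(I-H)|\psi_0\rangle/\sqrt{1-p}.
\]
In these coordinates, $|\psi_0\rangle=(\sqrt p,\sqrt{1-p})$ and $H$ acts as
$\operatorname{diag}(1,0)$. Every gate in \eqref{eq:iteration} preserves
$\mathcal S$, because $e^{i\theta P}=I+(e^{i\theta}-1)P$ for a projector $P$. We
start from any $U_0$ with $|\phi_0\rangle\in\mathcal S$. The usual choice is
$U_0=I$, for which $q_0=p$.

Let $J(\zeta):=\zeta e_1e_2^\dagger-\bar\zeta e_2e_1^\dagger$, an injective
real-linear function of $\zeta\in\mathbb C$. If
$|\phi_k\rangle=(\alpha,\beta)\in\mathcal S$, then $q_k=|\alpha|^2$ and
\[
  G_k=J(\alpha\bar\beta),\qquad X_0=J(\gamma),\qquad Y_0=J(i\gamma).
\]
Thus the step is well defined, with $x+iy=\alpha\bar\beta/\gamma$, and
$|\phi_{k+1}\rangle\in\mathcal S$. By induction this applies to every $k$. In
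particular,
\begin{equation}\label{eq:gradnorm}
  \|\grad f(U_k)\|^2=2q_k(1-q_k),
\end{equation}
and for $0<q_k<1$ the angles in \eqref{eq:iteration} satisfy
\begin{equation}\label{eq:angles}
  A\equiv\arg\alpha-\arg\beta \pmod{2\pi},\qquad
  2\gamma s=t\sqrt{q_k(1-q_k)}.
\end{equation}

\section{Complexity from a single reflection}\label{sec:proof}

\subsection{One step and the marked amplitude}

By \eqref{eq:angles}, the diffusion angle $s$ is at most $1/2$ when
$t\le2\gamma$. This is the origin of the scale $N^{-1/2}$, and it is the only
restriction that we place on the step size.

\begin{lemma}[Sufficient ascent]\label{lem:ascent}
If $0<t\le2\gamma$, then for every $k\ge0$,
\begin{equation}\label{eq:ascent}
  q_{k+1}\ge q_k+t\,q_k(1-q_k).
\end{equation}
\end{lemma}

\begin{proof}
Write $q=q_k$. If $q\in\{0,1\}$, then $G_k=0$ and $q_{k+1}=q$. Assume therefore
that $0<q<1$.

The rightmost gate in \eqref{eq:iteration} multiplies $\alpha$ by $ie^{-iA}$. By
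\eqref{eq:angles}, it turns the state into $(i\sqrt q,\sqrt{1-q})$ up to a
global phase. On $\mathcal S$ we have $e^{-i\pi H}=I-2e_1e_1^\dagger$. The three
inner gates therefore form the reflection $I-2ww^\dagger$, where $w$ is the unit
vector
\[
  w:=e^{-is\psi_0}e_1=(1+pd,\ \gamma d),\qquad d:=e^{-is}-1.
\]
Since $|w_1|^2+|w_2|^2=1$, its matrix is
\[
  I-2ww^\dagger=\begin{pmatrix}-c&-iz\\ i\bar z&c\end{pmatrix},\qquad
  c:=1-2|w_2|^2,\qquad z:=-2i\,w_1\bar w_2 .
\]
The leftmost gate does not change the modulus of either coordinate. Hence
\begin{equation}\label{eq:amplitude}
  \sqrt{q_{k+1}}=\bigl|\,c\sqrt q+z\sqrt{1-q}\,\bigr|
  \ \ge\ c\sqrt q+(\re z)\sqrt{1-q}.
\end{equation}

It remains to bound $c$ and $\re z$, using $2\gamma s=t\sqrt{q(1-q)}$. Since
$|d|\le s$ and $t\le2\gamma\le1$,
\begin{equation}\label{eq:c}
  c\ \ge\ 1-2\gamma^2s^2\ \ge\ 1-\tfrac t2\,q(1-q).
\end{equation}
Next, $w_1\bar w_2=\gamma(\bar d+p|d|^2)$ has imaginary part $\gamma\sin s$. The
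condition $t\le2\gamma$ gives $s^2\le1-q$, so
$\sin s\ge s(1-s^2/6)\ge s(1+q)/2$. Therefore
\[
  \re z=2\gamma\sin s\ \ge\ \tfrac t2\,(1+q)\sqrt{q(1-q)}.
\]
Substituting both bounds into \eqref{eq:amplitude} yields
\[
  \sqrt{q_{k+1}}\ \ge\
  \sqrt q\,\Bigl(1-\tfrac t2\,q(1-q)+\tfrac t2\,(1+q)(1-q)\Bigr)
  =\sqrt q\,\Bigl(1+\tfrac t2\,(1-q)\Bigr).
\]
Squaring and dropping the $t^2$ term gives \eqref{eq:ascent}.
\end{proof}

\subsection{From one step to the iteration bound}

Since $\LR>1/(2\gamma)$, the lemma covers the step size $1/\LR$. For $L=\LR$,
part~(i) below gives \cite[Theorem~5.5]{li} and part~(ii) gives
\cite[Theorem~4.6]{lai}.

\begin{theorem}[Iteration complexity]\label{thm:main}
Run \eqref{eq:iteration} with $t=1/L$, where $L\ge1/(2\gamma)$, and let
$0<\varepsilon\le1$.
\begin{itemize}
\item[(i)] Let $T=\lceil6L\log(1/\varepsilon)\rceil$. If the PL inequality
\begin{equation}\label{eq:PL}
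  \|\grad f(U_k)\|^2\ge\tfrac13(1-q_k)
\end{equation}
holds for $0\le k<T$, then $1-q_T\le\varepsilon$.

\item[(ii)] Assume only that $q_0>0$, and let $r_k:=(1-q_k)/q_k$ be the odds of
failure. Then
\begin{equation}\label{eq:global}
  1-q_T\le r_T\le2^{-T/L}\,r_0\qquad\text{for all }T\ge0 .
\end{equation}
In particular, if $\varepsilon\le q_0$, then $1-q_T\le\varepsilon$ for every
$T\ge3L\log(1/\varepsilon)$.
\end{itemize}
For the search problem with $L=\LR$, both counts are
$O(\sqrt N\log(1/\varepsilon))$.
\end{theorem}

\begin{proof}
(i) By \eqref{eq:gradnorm} and \eqref{eq:PL}, we have
$q_k(1-q_k)\ge(1-q_k)/6$. Thus \eqref{eq:ascent} gives
\[
  1-q_{k+1}\le(1-t/6)(1-q_k)\le e^{-t/6}(1-q_k),\qquad 0\le k<T,
\]
and so $1-q_T\le e^{-T/(6L)}\le\varepsilon$.

(ii) By \eqref{eq:ascent}, the sequence $(q_k)$ is nondecreasing, and hence
$q_{k+1}-q_k\ge t\,q_k(1-q_{k+1})$. Dividing by $q_kq_{k+1}$ gives
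$r_k-r_{k+1}\ge t\,r_{k+1}$, that is, $r_{k+1}\le r_k/(1+t)$. Since
$1+t\ge2^t$ on $[0,1]$, this proves \eqref{eq:global}. If $\varepsilon\le q_0$
and $T\ge3L\log(1/\varepsilon)$, then $r_0\le1/\varepsilon$ and
$2^{-T/L}\le\varepsilon^{3\log2}\le\varepsilon^2$.
\end{proof}

\section{Scope and sharpness of the bound}\label{sec:sharp}

\subsection{Comparison with the original hypotheses}

\noindent\textbf{Smoothness.}
The statement in \cite{li} lists among its hypotheses a pullback smoothness
bound, which supplies
\[
  f(\mathrm R_{U_k}(\eta))\ge
  f(U_k)+\langle\grad f(U_k),\eta\rangle-\tfrac L2\|\eta\|^2
\]
for the five-factor retraction $\mathrm R$. Theorem~\ref{thm:main} does not need
this hypothesis. Suppose that it is granted for some constant $L<1/(2\gamma)$,
for instance on a subregion. At $\eta=\grad f(U_k)/L$ it is exactly
\eqref{eq:ascent} with $t=1/L$, so the proof of part~(i) applies unchanged. The
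statement in \cite{li} is therefore covered for every valid smoothness constant.

\medskip\noindent\textbf{The PL region.}
The statement in \cite{li} also assumes that the iterates begin and stay in a
region where \eqref{eq:PL} holds. By \eqref{eq:gradnorm}, that inequality is
equivalent to $q_k\ge1/6$. Lemma~\ref{lem:ascent} shows that it persists once it
holds. If $q_0>0$, then \eqref{eq:global} shows that it holds for all
$k\ge L\log_2(1/q_0)$.

\medskip\noindent\textbf{The starting point.}
The condition $|\phi_0\rangle\in\mathcal S$ loses nothing. The first step is
defined only if $G_0=J(\zeta)$ for some $\zeta$. If $\zeta\ne0$, then
\[
  H|\phi_0\rangle\langle\phi_0|(I-H)=HG_0(I-H)=\zeta e_1e_2^\dagger ,
\]
which forces $|\phi_0\rangle\in\mathcal S$. If $\zeta=0$, then $|\phi_0\rangle$
is an eigenvector of $H$. The sequence is then constant with $q_0\in\{0,1\}$, so
\eqref{eq:gradnorm} and \eqref{eq:ascent} hold trivially.

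\medskip\noindent\textbf{The baseline rate.}
Summing \eqref{eq:ascent} and using \eqref{eq:gradnorm} gives
$\sum_{k<T}\|\grad f(U_k)\|^2\le2L$. Hence
$\min_{k<T}\|\grad f(U_k)\|\le\varepsilon$ whenever $T\ge2L/\varepsilon^2$. This
recovers \cite[Theorem~5.3]{li} as well.

\subsection{A lower bound from the unmarked amplitude}

So far we have used only the first row of the reflection. The second row limits
how fast the odds of failure can decrease.

\begin{prop}[Two-sided iteration count]\label{prop:lower}
Run \eqref{eq:iteration} with $t=1/L$, where $L\ge1/(2\gamma)$ and $L>1$.
Suppose that $q_0>0$ and $0<\varepsilon<1-q_0$. Then the first index
$T_\varepsilon$ with $1-q_{T_\varepsilon}\le\varepsilon$ satisfies
\[
  \frac{L-1}{2}\,\Lambda\ \le\ T_\varepsilon\ \le\
  \Bigl\lceil\frac{L}{\log2}\,\Lambda\Bigr\rceil,
  \qquad
  \Lambda:=\log\frac{(1-q_0)(1-\varepsilon)}{q_0\,\varepsilon}.
\]
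\end{prop}

\begin{proof}
The condition $1-q_T\le\varepsilon$ is equivalent to $r_T\le e^{-\Lambda}r_0$,
so the upper bound follows from \eqref{eq:global}.

For the lower bound, let $0<q=q_k<1$ and keep the notation of the proof of
Lemma~\ref{lem:ascent}. We have $|z|\le2|w_2|\le2\gamma s=t\sqrt{q(1-q)}$. By
\eqref{eq:c}, we also have $c>0$ and $m:=c+t(1-q)\ge1$. The two rows of the
reflection give
\begin{align*}
  \sqrt{q_{k+1}}&=\bigl|c\sqrt q+z\sqrt{1-q}\bigr|\le m\sqrt q,\\
  \sqrt{1-q_{k+1}}&=\bigl|c\sqrt{1-q}-\bar z\sqrt q\bigr|\ge(m-t)\sqrt{1-q}.
\end{align*}
Thus $0<q_{k+1}<1$ and $r_{k+1}\ge(1-t/m)^2r_k\ge(1-t)^2r_k$. Since
$1-t\ge e^{-1/(L-1)}$, induction gives $r_T\ge e^{-2T/(L-1)}r_0$, and the lower
bound follows.
\end{proof}

\noindent\textbf{Example.}
Take $M=1$, $N\ge3$, $U_0=I$, $L=\LR$ and $\varepsilon=1/2$. Then
$\Lambda=\log(N-1)$, so the method needs $\Theta(\sqrt N\log N)$ iterations. A
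bound $O(\sqrt N\log(1/\varepsilon))$ therefore cannot hold uniformly in $N$ and
$\varepsilon$ without some condition, such as \eqref{eq:PL} in part~(i) of
Theorem~\ref{thm:main} or $\varepsilon\le q_0$ in part~(ii).

\section{Conclusion}\label{sec:conclusion}

On the Grover plane, the five-factor update is one reflection between two phase
gates. The real part of the marked amplitude gives
$q_{k+1}\ge q_k+tq_k(1-q_k)$ for every $t\le2\sqrt{p(1-p)}$. The PL, global and
baseline complexity bounds each follow from this inequality in a few lines. The
retraction and smoothness estimates of \cite{lai} control every direction in the
span of $X_0$ and $Y_0$, and we have not reproved them. The gradient method moves
in only one of these directions, and its complexity theorem does not require
them.

\end{document}
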